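# The Density Threshold for Second-Order Kuhn-Tucker Conditions Under Generalized Cone-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order Kuhn-Tucker conditions for Benson proper efficient solutions are studied without a solid constraint cone. The problems considered are posed in Banach spaces, have a closed epigraph, are generalized cone-convex, and satisfy a Robinson type constraint qualification. The objective cone has a compact base. Suppose that the objective and constraint spaces are separable and that the closed span of the constraint cone has infinite codimension. It is proved that the conditions hold for all such problems on a decision space $X$ if and only if the density of $X$ is smaller than a cardinal $\theta$, which does not depend on the spaces or the cones. This cardinal is uncountable and at most the continuum. Thus, in this setting, the conditions hold on every separable space and fail on $L^\infty[0,1]$, and their validity on the Hilbert space of density $\aleph_1$ is independent of ZFC.

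## 1. Introduction

Multiplier rules for set-valued optimization problems are usually derived from a derivative, a convexity assumption, and a constraint cone with nonempty interior. Corley [1] worked with contingent derivatives, and Jahn and Rauh [2] with contingent epiderivatives. Sheng and Liu [3] treated Benson proper efficiency for cone-convex maps. Wang and Li [4] defined generalized higher-order epiderivatives by passing to the cone generated by the epigraph. Wang and Yu [5] applied the second-order version to Benson proper efficiency. In their Kuhn-Tucker theorem [5, Theorem 5.3], cone-convexity is weakened to the generalized cone-convexity of [6], which asks only that this generated cone be convex. Later second-order conditions use composed contingent derivatives [7] and weakly composed radial epiderivatives [8].

The constraint cone in [5] is solid, which excludes equality constraints. For cone-convex problems with closed epigraph, solidness can be dropped in all Banach spaces by the open mapping theorem of Robinson [9] and Ursescu [10]. Extensions of that theorem to ideally convex relations are presented by Zălinescu [11]. Other approaches use quasi-relative interiors [12], generating spaces [13], or convex processes as multipliers [14]. In a different line of work, Schwartz [15], Martineau [16], Frolík [17], and Wilhelm [18] proved automatic continuity theorems for maps and relations with Souslin graphs. We know of no earlier result that determines when solidness can be dropped under generalized cone-convexity.

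This paper answers that question in terms of the decision space $X$. Consider generalized cone-convex problems in Banach spaces with a closed epigraph, a compactly based objective cone, and a Robinson type qualification. Let the objective and constraint spaces be separable, and let the closed span of the constraint cone have infinite codimension, as happens when there is an infinite-dimensional equality constraint. We show that the Kuhn-Tucker theorem holds on $X$ exactly when $\operatorname{dens}X<\theta$, where $\theta$ is a fixed cardinal with
$$\max\{\operatorname{cov}(\mathcal M),\operatorname{cov}(\mathcal N)\}\le\theta\le\mathfrak c .\tag{1.1}$$
Here $\operatorname{cov}(\mathcal M)$ and $\operatorname{cov}(\mathcal N)$ are the covering numbers for category and measure, and $\mathfrak c$ is the cardinality of the continuum. No other property of $X$ matters. The counterexamples have continuous single-valued data on a closed star-shaped set, and their constraint maps are surjective.

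The positive half adapts the method of the Souslin graph theorems. The main new step is the converse construction. On every infinite-dimensional $X$, it realizes any $(\operatorname{dens}X)$-Souslin convex cone that contains the ordering cones as the image cone of a closed generalized cone-convex problem. A theorem of Schilhan [19] then shows that $\theta<\mathfrak c$ is consistent, so the threshold cannot be replaced by $\mathfrak c$ in ZFC.

Section 2 fixes the problem and the multiplier rule. Section 3 characterizes the image cones. Section 4 defines $\theta$ and proves (1.1). Section 5 contains the Kuhn-Tucker theorem, its converse, and examples.

## 2. Preliminaries

Let $X$, $Y$, and $Z$ be real Banach spaces, and let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones. We always assume that $C\ne\{0\}$ has a compact base. Neither cone need have interior points, and $D=\{0\}$ is allowed. Write $\operatorname{cone}A=\{ta:t\ge0,\ a\in A\}$ and
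$$C^{+i}=\{\phi\in Y^*:\phi(c)>0\ \ \forall c\in C\setminus\{0\}\},\qquad D^+=\{\psi\in Z^*:\psi(d)\ge0\ \ \forall d\in D\}.\tag{2.1}$$
The density $\operatorname{dens}X$ is the least infinite cardinal $\kappa$ such that $X$ has a dense subset of size at most $\kappa$. A set $E$ is star-shaped if $tE\subset E$ for $0\le t\le1$.

Let $E\subset X$, and let $F:E\to2^Y$ and $G:E\to2^Z$ have nonempty values. We study the problem
$$\min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\quad x\in E,\tag{SOP}$$
whose feasible set is denoted by $K$. Fix $a_0=(x_0,y_0,z_0)$ with $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-D)$. Put
$$S=\{(x,y,z):x\in E,\ y\in F(x)+C,\ z\in G(x)+D\},\qquad Q=\operatorname{cone}(S-a_0).\tag{2.2}$$
Thus $S$ is the epigraph of $(F,G)$, and $b\in Q$ if and only if $a_0+tb\in S$ for some $t>0$. The projection $P$ of $Q$ onto $Y\times Z$ is called the *image cone*. It contains $C\times D$.

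*Definition 2.1* (see [5, 6, 20]). The pair $(F,G)$ is *generalized $C\times D$-convex* at $a_0$ if $Q$ is convex. The pair $(x_0,y_0)$ is *Benson proper efficient* if $\operatorname{cl}\operatorname{cone}(F(K)+C-y_0)\cap(-C)=\{0\}$.

*Definition 2.2* (see [4, 5]). Let $\eta\in X\times Y\times Z$. The *generalized second-order adjacent epiderivative* $G\text{-}D^{b(2)}(F,G)(a_0,\eta)$ is the set-valued map from $X$ to $Y\times Z$ whose graph consists of all $b$ with the following property: for every sequence $h_n\to0^+$ there are $q_n\in Q$ such that $(q_n-h_n\eta)/h_n^2\to b$. Its range is denoted by $\Delta(\eta)$.

As in [5], we take $\eta=(u,v,w+z_0)$ with $(u,v,w)\in X\times(-C)\times(-D)$. We call such an $\eta$ *critical* if $\Delta(\eta)\neq\emptyset$. The conclusion of [5, Theorem 5.3] is the existence of $\phi\in C^{+i}$ and $\psi\in D^+$ with
$$\inf\{\phi(y)+\psi(z):(y,z)\in\Delta(\eta)\}=0,\qquad\psi(z_0)=0.\tag{2.3}$$
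This is possible only for critical $\eta$.

*Definition 2.3.* Problem (SOP) is *regular* at $a_0$ if

- (H1) $S$ is closed;
- (H2) $(F,G)$ is generalized $C\times D$-convex at $a_0$;
- (H3) $\operatorname{cone}(G(E)+D)=Z$;
- (H4) $(x_0,y_0)$ is Benson proper efficient.

For given $Y,C,Z,D$, we say that *the multiplier rule holds on $X$* if (2.3) has a solution $(\phi,\psi)\in C^{+i}\times D^+$ for every regular problem with $E\subset X$ and every critical $\eta$.

**Lemma 2.4.** *Let $Q$ be convex, and let $\eta=(u,v,w+z_0)$ be as above. Then $\eta$ is critical if and only if $\eta\in\operatorname{cl}Q$. In that case the graph of the epiderivative contains $\operatorname{cl}Q$, and $(\phi,\psi)\in C^{+i}\times D^+$ satisfies (2.3) if and only if*
$$\phi(y)+\psi(z)\ge0,\qquad\forall(y,z)\in P.\tag{2.4}$$

*Proof.* If $b$ belongs to the graph, then $q_n/h_n\to\eta$ in Definition 2.2. Hence $\eta\in\operatorname{cl}Q$ and $b\in\operatorname{cl}(Q+\mathbb R\eta)$.

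Conversely, let $\eta,b\in\operatorname{cl}Q$ and $h_n\to0^+$. Choose $\eta_n,b_n\in Q$ with $\|\eta_n-\eta\|\le h_n^2$ and $b_n\to b$. The points $q_n=h_n\eta_n+h_n^2b_n\in Q$ show that $b$ belongs to the graph. In particular $P\subset\Delta(\eta)$, so (2.3) implies (2.4).

If (2.4) holds, then $\phi(v)+\psi(w)+\psi(z_0)\ge0$. All three terms are nonpositive, so all three vanish. Therefore $\phi(y)+\psi(z)\ge0$ on $\operatorname{cl}(Q+\mathbb R\eta)$. Since $0\in\Delta(\eta)$, we obtain (2.3). $\square$

*Remark 2.5.* Condition (H3) is Robinson's qualification when the problem is convex, and it is Slater's condition when $D$ is solid. No qualification is stated in [5, Theorem 5.3], but one is needed. For example, take $E=\mathbb R$, $C=D=\mathbb R_+$, $F(x)=x$, $G(x)=x^2$, and $a_0=\eta=0$. Then (2.4) fails for every $\phi>0$ and every $\psi$.

**Lemma 2.6** (see [21]). *If $A\subset Y$ is a closed convex cone with $A\cap(-C)=\{0\}$, then some $\phi\in C^{+i}$ is nonnegative on $A$.*

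**Lemma 2.7** (see [9, 10]). *Let $W$ be a Banach space, let $\Gamma\subset W\times Z$ be closed and convex, and let $(\omega,z)\in\Gamma$. Suppose that $\operatorname{cone}(\operatorname{pr}_Z\Gamma-z)=Z$. Then $\operatorname{pr}_Z(\Gamma\cap(U\times Z))$ is a neighborhood of $z$ for every neighborhood $U$ of $\omega$.*

Let $\kappa$ be an infinite cardinal with the discrete topology. We write $\sigma|k$ for the initial segment of length $k$ of $\sigma\in\kappa^{\mathbb N}$. For a finite sequence $s$, we write $|s|$ for its length and $s\alpha$ for its extension by $\alpha<\kappa$.

*Definition 2.8* (see [22]). A subset of a Polish space is *$\kappa$-Souslin* if it is empty or a continuous image of $\kappa^{\mathbb N}$.

Equivalently, the set is a continuous image of a completely metrizable space $W$ of weight at most $\kappa$. Indeed, for $W\neq\emptyset$ choose nonempty closed sets $W_s$ with $W_\emptyset=W$, $W_s=\bigcup_{\alpha<\kappa}W_{s\alpha}$, and $\operatorname{diam}W_s\le2^{-|s|}$ for $s\ne\emptyset$. Sending $\sigma$ to the point of $\bigcap_kW_{\sigma|k}$ maps $\kappa^{\mathbb N}$ continuously onto $W$.

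It follows that the class of $\kappa$-Souslin sets increases with $\kappa$ and contains all Borel sets and all sets of size at most $\kappa$. It is stable under continuous images and preimages between Polish spaces, finite products, finite intersections, and unions of $\kappa$ sets.

## 3. Image Cones of Generalized Cone-Convex Maps

In this section we determine which cones occur as image cones under (H1) and (H2). The idea of embedding a metric space as a closed linearly independent set goes back to Arens and Eells [23]. Here the embedding must be made in a prescribed Banach space, and a closed set generating its convex conical hull is also needed.

**Proposition 3.1.** *Let $X$ be infinite-dimensional, and let $\aleph_0\le\kappa\le\operatorname{dens}X$. Let $P$ be a $\kappa$-Souslin convex cone, containing $0$, in a separable Banach space $V$. Then there are a set $E\subset X$ and a linear map $L:\operatorname{span}E\to V$ such that*

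(i) *$E$ is closed and star-shaped, and $\operatorname{cone}E$ is convex;*

(ii) *the restriction of $L$ to $E$ is continuous, and $L(E)=P$.*

*Proof.* Let $f_0:\kappa^{\mathbb N}\to P$ be a continuous surjection, and put $f=f_0/(1+\|f_0\|)$. Then $f$ is continuous, $\|f\|\le1$, and $\operatorname{cone}f(\kappa^{\mathbb N})=P$.

*Step 1. An independent family.* The closed span of fewer than $\kappa$ vectors is a proper subspace of $X$. By Riesz's lemma and transfinite induction, there are unit vectors $e_\alpha$, $\alpha<\kappa$, with
$$\operatorname{dist}(e_\alpha,\operatorname{span}\{e_\beta:\beta<\alpha\})\ge\tfrac12 .$$
If $x=\sum_{i=1}^Nt_ie_{\alpha_i}$ with $\alpha_1>\dots>\alpha_N$, then $|t_i|\le2(\|x\|+\sum_{l<i}|t_l|)$. Induction on $i$ gives
$$\sum_{i=1}^N|t_i|\le3^N\Big\|\sum_{i=1}^Nt_ie_{\alpha_i}\Big\|.\tag{3.1}$$
Reindex these vectors as $e_s$, where $s$ runs through the finite sequences in $\kappa$. Put $\varepsilon_k=2^{-k^3}$ and
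$$j(\sigma)=\sum_{k\ge0}\varepsilon_ke_{\sigma|k},\qquad\sigma\in\kappa^{\mathbb N}.\tag{3.2}$$
The map $j$ is continuous. Note that $\varepsilon_0=1$, $\sum_{k\ge1}\varepsilon_k<2/3$, and $\sum_{l>k}\varepsilon_l\le2\varepsilon_{k+1}$.

*Step 2. The linear map.* For a finitely supported function $\mu:\kappa^{\mathbb N}\to\mathbb R$, put
$$J\mu=\sum_\sigma\mu(\sigma)j(\sigma),\qquad\Lambda\mu=\sum_\sigma\mu(\sigma)f(\sigma),\qquad|\mu|=\sum_\sigma|\mu(\sigma)|.$$
Let $\mu[s]$ be the sum of $\mu(\sigma)$ over all $\sigma$ extending $s$, and let $|\mu|_k=\sum_{|s|=k}|\mu[s]|$. Then $|\mu|_k\le|\mu|$ and
$$J\mu=\sum_{k\ge0}\varepsilon_k\sum_{|s|=k}\mu[s]e_s .\tag{3.3}$$
If $\mu\ge0$, the term with $k=0$ has norm $|\mu|$. Hence
$$\|\Lambda\mu\|\le|\mu|\le3\|J\mu\|\le6|\mu|,\qquad\forall\mu\ge0.\tag{3.4}$$

Now let $\mu$ be real-valued with at most $n$ points in its support. Levels $0,\dots,k$ of (3.3) involve at most $n(k+1)$ vectors $e_s$, and the remaining levels have norm at most $2\varepsilon_{k+1}|\mu|$. By (3.1),
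$$|\mu|_k\le\frac{3^{n(k+1)}}{\varepsilon_k}\|J\mu\|+\rho_{n,k}|\mu|,\qquad\rho_{n,k}:=3^{n(k+1)}2^{-3k^2-3k}.\tag{3.5}$$
For fixed $n$, we have $\rho_{n,k}\to0$ as $k\to\infty$. Since $|\mu|_k=|\mu|$ for large $k$, (3.5) shows that $J$ is injective. We may therefore define $L$ on the range of $J$ by $L(J\mu)=\Lambda\mu$.

*Step 3. Closed pieces.* For $m\ge1$, let $M_m$ consist of all finitely supported $\mu\ge0$ such that

- distinct points of the support have distinct initial segments of length $m$;
- $\mu(\sigma)\ge|\mu|/m$ at every point of the support.

Each $M_m$ is a cone, and its members have at most $m$ points in their support. The cone $M_1$ consists of the nonnegative multiples of point masses. Every finitely supported $\mu\ge0$ belongs to some $M_m$.

We claim that if $\mu_i\in M_m$ and $J\mu_i\to x\ne0$, then there is $\mu\in M_m$ such that, along a subsequence,
$$J\mu=x,\qquad|\mu_i|\to|\mu|,\qquad\Lambda\mu_i\to\Lambda\mu.\tag{3.6}$$

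By (3.4), after discarding finitely many terms, there are $\beta,\delta>0$ such that $|\mu_i|\le\beta$ and all nonzero values of the $\mu_i$ are at least $\delta$. Choose $k_0\ge m$ with $2\beta\rho_{2m,k}\le\delta/2$ for all $k\ge k_0$.

Fix $k\ge k_0$. Since $(J\mu_i)$ is a Cauchy sequence, (3.5) gives $|\mu_i-\mu_l|_k<\delta$ for all large $i$ and $l$. Each number $\mu_i[s]$ is either zero or at least $\delta$. Consequently,
$$\{s:|s|=k,\ \mu_i[s]>0\}\quad\text{is independent of }i\text{ for large }i.\tag{3.7}$$

Let $s_1,\dots,s_r$ be the members of this eventual set for $k=k_0$. Since $k_0\ge m$, for large $i$ the support of $\mu_i$ consists of exactly $r$ points $\sigma_i^1,\dots,\sigma_i^r$, where $\sigma_i^\nu$ extends $s_\nu$. For $k\ge k_0$, the segment $\sigma_i^\nu|k$ is the only member of the set (3.7) that extends $s_\nu$, so it is eventually constant. Thus $\sigma_i^\nu$ converges to some $\sigma^\nu$ extending $s_\nu$.

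Pass to a subsequence along which each $\mu_i(\sigma_i^\nu)$ converges, and let $\mu$ take these limits as its values at the points $\sigma^\nu$. Then $\mu\in M_m$, and (3.6) follows from the continuity of $j$ and $f$.

*Step 4. The set $E$.* Put
$$E=J(M_1)\cup\bigcup_{m\ge2}J\big(\{\mu\in M_m:|\mu|\le1/m\}\big).\tag{3.8}$$
This set is star-shaped. The cone it generates is $\{J\mu:\mu\ge0\}$, which is convex. Since $P$ is a convex cone, $L(E)\subset P$. Also $L(J(M_1))=\operatorname{cone}f(\kappa^{\mathbb N})=P$.

Let $x_i=J\mu_i\in E$ converge to $x$. If $x=0$, then $x\in E$, and $Lx_i\to0$ by (3.4). If $x\ne0$, then $|\mu_i|$ is eventually bounded away from zero. Hence a subsequence lies in a single piece of the union (3.8). By (3.6), $x$ belongs to that piece, and $Lx_i\to Lx$ along a further subsequence. This applies to every subsequence of $(x_i)$. Therefore $E$ is closed and $L$ is continuous on $E$. $\square$

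**Theorem 3.2.** *Let $Y$ and $Z$ be separable, let $X$ be infinite-dimensional, and put $\kappa=\operatorname{dens}X$. For a convex cone $P\subset Y\times Z$ containing $C\times D$, the following are equivalent:*

(i) *$P$ is $\kappa$-Souslin;*

(ii) *$P$ is the image cone of a problem on $X$ that satisfies* (H1) *and* (H2)*;*

(iii) *statement* (ii) *holds with $a_0=0$, with $E$ closed and star-shaped, with $F$ and $G$ single-valued and continuous on $E$, and with $(F,G)(E)=P$.*

*Proof.* Clearly (iii) implies (ii). Under (ii), the space $(0,\infty)\times S$ is completely metrizable and has weight at most $\kappa$. The continuous map $(t,a)\mapsto t\operatorname{pr}_{Y\times Z}(a-a_0)$ takes it onto $P$. This gives (i).

Assume (i). Take $E$ and $L$ from Proposition 3.1, and let $(F,G)$ be the restriction of $L$ to $E$. The epigraph $S$ is closed, because $E$ and $C\times D$ are closed and $L$ is continuous on $E$. By linearity,
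$$Q=\{(x,Lx+k):x\in\operatorname{cone}E,\ k\in C\times D\}.\tag{3.9}$$
This cone is convex, and its projection is $P+C\times D=P$. Hence (iii) holds. $\square$

*Remark 3.3.* If $X$, $Y$, and $Z$ are Hilbert spaces, then $F$ and $G$ in (iii) may be taken to be restrictions of bounded linear operators. Indeed, $X$ is then isomorphic to $X\times Y\times Z$. Replace $E$ by the graph of $L|_E$, and use the coordinate projections.

## 4. The Threshold Cardinal

In this section we introduce the cardinal that governs the multiplier rule and estimate it. The unit vectors of $\ell_2$ are denoted by $e_1,e_2,\dots$.

*Definition 4.1.* Let $\theta$ be the least infinite cardinal $\kappa$ such that $\ell_2$ contains a convex absorbing $\kappa$-Souslin set that is not a neighborhood of $0$.

If $\lambda$ is a discontinuous linear functional on $\ell_2$, then $\{|\lambda|<1\}$ is such a set for $\kappa=\mathfrak c$. Hence $\theta$ exists, and $\theta\le\mathfrak c$.

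**Proposition 4.2.** *Let $p:Z\to\mathbb R$ be sublinear. Suppose that $\{p<1\}$ is the projection of a closed set $\Gamma\subset W\times Z$, where $W$ is completely metrizable and has weight less than $\theta$. Then $p$ is continuous.*

*Proof.* Otherwise there are $z_n$ with $\|z_n\|\le4^{-n}$ and $p(z_n)\ge1$. Define a bounded operator $T:\ell_2\to Z$ by $Te_n=2^nz_n$. The set $\{p\circ T<1\}$ is convex and absorbing, and it contains none of the points $2^{-n}e_n$. It is the projection of the closed set $\{(\omega,h):(\omega,Th)\in\Gamma\}\subset W\times\ell_2$. Since $\theta$ is uncountable by Theorem 4.4 below, it is $\kappa$-Souslin for some infinite $\kappa<\theta$. This contradicts Definition 4.1. $\square$

Let $\mathcal I$ be either the ideal $\mathcal M$ of meager subsets or the ideal $\mathcal N$ of null subsets of the Cantor space $2^{\mathbb N}$. Let $\mathcal I_\kappa$ be the family of sets that can be covered by $\kappa$ members of $\mathcal I$. The number $\operatorname{cov}(\mathcal I)$ is the least $\kappa$ with $2^{\mathbb N}\in\mathcal I_\kappa$. It is uncountable, and it equals $\mathfrak c$ under the continuum hypothesis or Martin's axiom [24].

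The next lemma is a form of Marczewski's argument for the Souslin operation [22]; compare also [25]. We include a proof.

**Lemma 4.3.** *If $A\subset2^{\mathbb N}$ is $\kappa$-Souslin and $A\notin\mathcal I_\kappa$, then $A$ contains a Borel set that is not in $\mathcal I$.*

*Proof.* Let $f:\kappa^{\mathbb N}\to A$ be a continuous surjection, and let $A_s$ be the image of the set of sequences extending $s$. Then $A_s=\bigcup_{\alpha<\kappa}A_{s\alpha}$.

Every disjoint family of Borel sets outside $\mathcal I$ is countable. We use this fact twice. First, the family of Borel sets $B\subset\operatorname{cl}A_s$ with $A_s\setminus B\in\mathcal I_\kappa$ is nonempty and closed under countable intersections. It therefore has a member $B_s$ that is least modulo $\mathcal I$. Second, there is a countable set $N_s\subset\kappa$ such that $U_s=\bigcup_{\alpha\in N_s}B_{s\alpha}$ satisfies $B_{s\alpha}\setminus U_s\in\mathcal I$ for every $\alpha<\kappa$. Now
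$$A_s\setminus U_s\subset\bigcup_{\alpha<\kappa}\big((A_{s\alpha}\setminus B_{s\alpha})\cup(B_{s\alpha}\setminus U_s)\big)\in\mathcal I_\kappa .\tag{4.1}$$
The minimality of $B_s$ gives $B_s\setminus U_s\in\mathcal I$.

Let $\mathcal T$ be the smallest set of finite sequences that contains $\emptyset$ and contains $s\alpha$ whenever $s\in\mathcal T$ and $\alpha\in N_s$. It is countable. Put
$$B=B_\emptyset\setminus\bigcup_{s\in\mathcal T}(B_s\setminus U_s).\tag{4.2}$$
Then $B$ is Borel and $A\setminus B\in\mathcal I_\kappa$, so $B\notin\mathcal I$. For $\xi\in B$, we can choose $\sigma$ recursively so that $\sigma|k\in\mathcal T$ and $\xi\in B_{\sigma|k}\subset\operatorname{cl}A_{\sigma|k}$ for all $k$. By continuity, $\xi=f(\sigma)\in A$. $\square$

**Theorem 4.4.** *One has $\aleph_1\le\max\{\operatorname{cov}(\mathcal M),\operatorname{cov}(\mathcal N)\}\le\theta\le\mathfrak c$.*

*Proof.* It remains to prove the middle inequality. Let $\aleph_0\le\kappa<\operatorname{cov}(\mathcal I)$, and suppose that $A\subset\ell_2$ is convex, absorbing, $\kappa$-Souslin, and not a neighborhood of $0$. Replacing $A$ by $A\cap(-A)$, we may assume that it is symmetric. Choose $a_n\notin A$ with $\|a_n\|\le4^{-n}$, and define the continuous map
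$$\pi:2^{\mathbb N}\to\ell_2,\qquad\pi(\xi)=\sum_{n\ge1}\xi_n2^na_n .\tag{4.3}$$
The $\kappa$-Souslin sets $\pi^{-1}(mA)$, $m\ge1$, cover $2^{\mathbb N}$, so one of them is not in $\mathcal I_\kappa$. By Lemma 4.3, it contains a Borel set $B\notin\mathcal I$.

There is a cylinder in which $B$ is comeager (if $\mathcal I=\mathcal M$) or has relative measure greater than $1/2$ (if $\mathcal I=\mathcal N$). For large $n$, changing the $n$th coordinate is a measure-preserving homeomorphism of this cylinder. Hence $B$ contains two points that differ only in the $n$th coordinate. It follows that $2^na_n\in mA-mA=2mA$ for all large $n$. Thus $a_n\in A$ for large $n$, a contradiction. $\square$

A *hypergraph* on a set is a family of nonempty finite subsets of it. A subset is *independent* if it includes no member of the family. Schilhan [19, Theorem 1.2] proved the following. In the model obtained from the constructible universe by the countable support iteration of Sacks forcing of length $\omega_2$, every analytic hypergraph on a Polish space has a $\mathbf\Delta^1_2$ maximal independent set. In this model, $\mathfrak c=\aleph_2$.

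**Proposition 4.5.** *If ZFC is consistent, then so are ZFC with $\theta=\mathfrak c=\aleph_2$ and ZFC with $\theta=\aleph_1<\mathfrak c=\aleph_2$.*

*Proof.* The first statement follows from Theorem 4.4 and the consistency of Martin's axiom with $\mathfrak c=\aleph_2$.

For the second, work in the Sacks model just described. Let $c_{00}$ be the space of finitely supported sequences. The finite subsets of $\ell_2$ having a nontrivial linear combination in $c_{00}$ form an analytic hypergraph. Let $H$ be a $\mathbf\Delta^1_2$ maximal independent set for it. Then $\ell_2=c_{00}\oplus\operatorname{span}H$ algebraically.

Every $\mathbf\Sigma^1_2$ set is a union of $\aleph_1$ Borel sets [22], so $H$ is $\aleph_1$-Souslin. Therefore $\operatorname{span}H$ is $\aleph_1$-Souslin, and so is
$$A=\operatorname{span}H+\{z\in c_{00}:|z_n|\le2^{-n}\ \ \forall n\}.\tag{4.4}$$
This set is convex and absorbing, and it contains none of the points $2^{1-n}e_n$. Hence $\theta\le\aleph_1$, and equality follows from Theorem 4.4. $\square$

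## 5. Second-Order Kuhn-Tucker Type Optimality Conditions of (SOP)

In this section we prove the multiplier rule below the threshold and construct counterexamples at and above it.

**Theorem 5.1.** *Let $\operatorname{dens}(X\times Y)<\theta$, let $Z$ and $D$ be arbitrary, and let* (SOP) *be regular at $a_0$. Then, for every critical $\eta$, there exist $\phi\in C^{+i}$ and $\psi\in D^+$ satisfying (2.3).*

*Proof.* Write $\eta=(u,v,w+z_0)$. Let $R$ be the projection of $Q$ onto $Z$. It is a convex cone containing $D$.

*Step 1. We show that $R=Z$.* By Lemma 2.4, $w+z_0\in\operatorname{cl}R$. Since $-w\in D$, we get $z_0\in\operatorname{cl}R$. Define
$$q(z)=\inf\{s\ge0:z-sz_0\in R\}.\tag{5.1}$$
By (H3), $R+\mathbb R_+z_0=Z$. Thus $q$ is finite and sublinear, and it vanishes on $R$. The set $\{q<1\}$ is the projection onto $Z$ of
$$\{(s,t,x,y,z):a_0+t(x,y,z-sz_0)\in S\}\subset[0,1)\times(0,\infty)\times X\times Y\times Z .$$
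This set is closed in the indicated product by (H1). By Proposition 4.2, $q$ is continuous, and so $q(z_0)=0$. Hence $(1-s)z_0\in R$ for some $s<1$. It follows that $z_0\in R$ and $R=R+\mathbb R_+z_0=Z$.

*Step 2. We choose $\phi$.* Let $(y,0)\in P$. Then there are $t>0$ and $x\in E$ with $y_0+ty\in F(x)+C$ and $z_0\in G(x)+D$. Since $z_0\in-D$, the point $x$ is feasible. Thus the convex cone $\{y:(y,0)\in P\}$ is contained in $\operatorname{cone}(F(K)+C-y_0)$. By (H4) and Lemma 2.6, applied to its closure, there is $\phi\in C^{+i}$ with
$$\phi(y)\ge0\quad\text{whenever }(y,0)\in P.\tag{5.2}$$

*Step 3. We choose $\psi$.* Define
$$p(z)=\inf\{\phi(y):(y,z)\in P\}.\tag{5.3}$$
By Step 1, $p<+\infty$. For each $z$ there is $y'$ with $(y',-z)\in P$, and then (5.2) gives $p(z)\ge-\phi(y')$. So $p$ is finite and sublinear. The set $\{p<1\}$ is the projection onto $Z$ of the relatively closed set
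$$\{(t,x,y,z):a_0+t(x,y,z)\in S\}\subset(0,\infty)\times X\times\{\phi<1\}\times Z .$$
By Proposition 4.2, $p$ is continuous. The Hahn-Banach theorem gives $\psi\in Z^*$ with $-\psi\le p$, which is (2.4). Since $\{0\}\times D\subset P$, we have $\psi\in D^+$. Lemma 2.4 completes the proof. $\square$

**Theorem 5.2.** *Let $Y$ and $Z$ be separable, let $\operatorname{cl}(D-D)$ have infinite codimension in $Z$, and let $\operatorname{dens}X\ge\theta$. Then there is a problem* (SOP) *on $X$, regular at $a_0=0$, such that*

(i) *$E$ is closed and star-shaped, and $F$ and $G$ are single-valued and continuous on $E$;*

(ii) *$(F,G)(E)$ is convex, and $G(E)=Z$;*

(iii) *critical directions exist, and (2.3) has no solution in $C^{+i}\times D^+$ for any of them.*

*Proof.* Put $\kappa=\operatorname{dens}X$. By Theorem 4.4, $X$ is infinite-dimensional.

*Step 1. A discontinuous seminorm.* By Definition 4.1, there is a symmetric convex absorbing $\kappa$-Souslin set $A\subset\ell_2$ that is not a neighborhood of $0$. Since $Z/\operatorname{cl}(D-D)$ is infinite-dimensional, there are unit vectors $u_n\in Z$ and functionals $\psi_n\in Z^*$ that vanish on $D$ and satisfy $\psi_n(u_m)=\delta_{nm}$. Choose $a_n\notin A$ with $\|a_n\|\le4^{-n}/\|\psi_n\|$, and put
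$$Tz=\sum_{n\ge1}2^n\psi_n(z)a_n,\qquad A_1=T^{-1}(A).\tag{5.4}$$
The operator $T:Z\to\ell_2$ is bounded and vanishes on $D$, and $T(2^{-n}u_n)=a_n$. So $A_1$ is symmetric, convex, absorbing, and $\kappa$-Souslin, but it is not a neighborhood of $0$. Its Minkowski functional $p$ is a seminorm that vanishes on $D$.

By Baire's theorem, $\operatorname{cl}A_1$ is a neighborhood of $0$. If $p\le1$ on $\operatorname{cl}A_1$, then $\frac12\operatorname{cl}A_1\subset A_1$, which is impossible. Hence there is
$$z_1\in\operatorname{cl}A_1\quad\text{with}\quad p(z_1)>1.\tag{5.5}$$

*Step 2. A cone without multipliers.* The convex set
$$H=\{(r,z)\in\mathbb R\times Z:p(z)<r\}=\{(r,sa):a\in A_1,\ 0<s<r\}$$
is $\kappa$-Souslin. So is the convex cone $P_0=\operatorname{cone}\big(H-(p(z_1),z_1)\big)$. It has the following properties:

(a) its projection onto $Z$ is $Z$;

(b) if $(r,z)\in P_0$ and $z\in-D$, then $r\ge0$;

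(c) no $\psi\in Z^*$ satisfies $r+\psi(z)\ge0$ for all $(r,z)\in P_0$.

Property (a) holds because $p$ is finite. Property (b) holds because $p(z')=p(z_1)$ whenever $z'-z_1\in-D$. If (c) failed for some $\psi$, then we would have
$$r-p(z_1)+\psi(a-z_1)\ge0,\qquad\forall a\in A_1,\ r>1.$$
Letting $a\to z_1$ and $r\to1$ contradicts (5.5).

*Step 3. The problem.* Fix $c\in C\setminus\{0\}$, and put
$$P=\{(rc,z):(r,z)\in P_0\}+C\times D.\tag{5.6}$$
This is a $\kappa$-Souslin convex cone containing $C\times D$. Theorem 3.2(iii) gives a problem that satisfies (H1), (H2), and (i), with image cone $P=(F,G)(E)$. By (a), $G(E)=Z$, so (ii) and (H3) hold.

By (b), $(y,z)\in P$ and $z\in-D$ imply $y\in C$. Thus $F(K)\subset C$, and (H4) holds because $C$ is closed and pointed.

The direction $\eta=0$ is critical. Suppose that $(\phi,\psi)$ solves (2.3) for some critical direction. By Lemma 2.4, $r\phi(c)+\psi(z)\ge0$ on $P_0$. Since $\phi(c)>0$, this contradicts (c). $\square$

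Combining Theorems 4.4, 5.1, and 5.2 gives the main result.

**Theorem 5.3.** *Let $Y$ and $Z$ be separable, and let $\operatorname{cl}(D-D)$ have infinite codimension in $Z$. Then the multiplier rule holds on a Banach space $X$ if and only if $\operatorname{dens}X<\theta$.*

Theorem 4.4 and Proposition 4.5 now have the following consequences.

**Corollary 5.4.** *Let $Y$, $Z$, and $D$ be as in Theorem 5.3.*

(i) *The multiplier rule holds on every separable Banach space.*

(ii) *It fails on every Banach space of density at least $\mathfrak c$. This includes $\ell_\infty$, $L^\infty[0,1]$, and the space of Radon measures on $[0,1]$.*

(iii) *Under the continuum hypothesis or Martin's axiom, it holds on $X$ if and only if $\operatorname{dens}X<\mathfrak c$.*

(iv) *Take $Y=\mathbb R$, $Z=\ell_2$, and $D=\mathbb R_+e_1$. If ZFC is consistent, then the validity of the rule on the Hilbert space of density $\aleph_1$ can be neither proved nor refuted in ZFC, even with the additional axiom $\mathfrak c=\aleph_2$.*

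*Remark 5.5.* For $Y=\mathbb R$ and $C=\mathbb R_+$, the problem in Theorem 5.2 satisfies $\Delta(\eta)=\mathbb R\times Z$ for every critical $\eta$. To see this, put $\hat p(z)=\inf\{y:(x,y,z)\in\operatorname{cl}Q\text{ for some }x\}$. By Lemma 2.7, $\hat p$ is bounded above near $0$. If $\hat p(0)=0$, then $\hat p$ is finite, sublinear, and continuous, and a linear minorant of it gives a multiplier. Hence $(u,-1,0)\in\operatorname{cl}Q$ for some $u$. Together with $G(E)=Z$ and Lemma 2.4, this proves the assertion. It also exhibits a nonzero critical direction.

Since $S$ is star-shaped, $\operatorname{cl}Q$ is its contingent cone at $a_0$. The contingent cone of $\operatorname{cl}Q$ at any of its points contains $\operatorname{cl}Q$. So the same example defeats the corresponding rules for the contingent derivative and for the composed second-order contingent derivative of the epigraph.

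At density $\mathfrak c$, there is a short counterexample with bounded linear data.

*Example 5.6.* Let $Y=\mathbb R$, $C=\mathbb R_+$, $Z=\ell_2$, and $D=\mathbb R_+e_1$. Let $\lambda$ be a discontinuous linear functional on $Z$ with $\lambda(e_1)=0$. Choose a Hamel basis $\Gamma$ of $Z$, scaled so that $\|\gamma\|+|\lambda(\gamma)|\le1$ for all $\gamma\in\Gamma$. On $X=\ell_1(\Gamma)$ define
$$F(x)=\sum_\gamma x_\gamma\lambda(\gamma),\qquad G(x)=\sum_\gamma x_\gamma\gamma,\qquad E=\{x:n(x)\|x\|\le1\},\tag{5.7}$$
where $n(x)$ is the number of nonzero coordinates of $x$.

The set $E$ is closed because $n$ is lower semicontinuous. The cone it generates is the space of finitely supported vectors, which $G$ maps onto $Z$ and on which $F=\lambda\circ G$. In particular, $F$ vanishes on the feasible set. Hence the problem is regular at $0$. Inequality (2.4) would give $\phi\lambda+\psi=0$ with $\phi>0$, which is impossible since $\lambda$ is discontinuous.

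The next remark and example show that the dependence on density disappears if (H2) is strengthened to cone-convexity, or weakened to the convexity of $\operatorname{cl}Q$.

*Remark 5.7.* If $S$ itself is convex, Theorem 5.1 is valid without any density restriction. Indeed, Lemma 2.7 and (H3) show that $G(E)+D$ is a neighborhood of $0$, and $q\le1$ on this set. Once $R=Z$ is known, Lemma 2.7 at $a_0$ shows that $p$ is bounded above near $0$. Thus the replacement of cone-convexity by generalized cone-convexity, made in [5] for solid cones, remains valid in the setting of Theorem 5.3 exactly when $\operatorname{dens}X<\theta$.

*Example 5.8.* Let $E=X=Z=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$, and $D=\{0\}\times\mathbb R_+$. Put $F(x)=-|x_1|^{1/2}$, $G(x)=x$, and $a_0=0$. Then (H1), (H3), and (H4) hold, and
$$Q=\{(x,y,z):z\in x+D,\text{ and }x_1\ne0\text{ or }y\ge0\}.\tag{5.8}$$
The closure of $Q$ is convex, but $\Delta(0)=Y\times Z$, so (2.3) fails. Therefore (H2) cannot be weakened to the convexity of $\operatorname{cl}Q$, even in finite dimensions.

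*Remark 5.9.* Some hypothesis on $D$ is necessary in Theorem 5.2. Suppose that $D-D=Z$. Then every linear functional that is nonnegative on $D$ is continuous [26]. The functionals $q$ and $p$ in (5.1) and (5.3) are nonpositive on $D$, so all their linear minorants are continuous. By the uniform boundedness principle, $q$ and $p$ are continuous. Hence Theorem 5.1 holds in this case without (H1) and without any density restriction. This covers the solid cones of [5], once (H3) is added.

Two questions are left open. We have not determined the exact threshold when $D-D$ is a proper dense subspace of $Z$. We also do not know whether the middle inequality in Theorem 4.4 can be strict.
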